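# The memory cost of online additive smoothing under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed to compute smoothed expectations of additive functionals online, when the terms of the functional are bounded and the unnormalised transition densities are bounded above and below. An algorithm may consult the $w$ most recent inputs and a random seed, and it carries $S$ bits from one step to the next. For fixed $w$, large $S$ and path lengths $w<n\le\exp(c\sqrt S)$, the minimax mean squared error over state spaces of unrestricted size is of order $n/S^{w}$. For hidden Markov models whose dynamics are known in advance, it is of order $n/S^{w+1}$. The lower bounds allow exact densities and unlimited computation, and they hold on average over data drawn from a time-homogeneous model. The upper bounds are attained by a pseudo-marginal algorithm that uses unbiased density estimates with bounded second moments. Consequently, the variance $n/N$ of the $N$-particle smoother of Gloaguen, Le Corff and Olsson is, up to the word length, the best that its memory allows in their general model. For hidden Markov models, the same orders of error and cost are reached with $O(\sqrt N)$ particles.

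## 1. Introduction

Let $(\mathsf X_t,\mathcal X_t,\mu_t)_{t\ge0}$ be probability spaces. For $t\ge1$, let $\ell_t>0$ and $\tilde h_t$ be bounded measurable functions on $\mathsf X_{t-1}\times\mathsf X_t$. They define path measures and additive functionals
$$
\phi_{0:n}(dx_{0:n})\propto\mu_0(dx_0)\prod_{t=1}^n\ell_t(x_{t-1},x_t)\,\mu_t(dx_t),
\qquad h_n(x_{0:n})=\sum_{t=1}^n\tilde h_t(x_{t-1},x_t).
\tag{1.1}
$$
*Online additive smoothing* is the task of estimating $\phi_{0:n}h_n$ while the pairs $(\ell_t,\tilde h_t)$ arrive one at a time. In a state-space model, $\phi_{0:n}$ is the posterior law of the hidden path. The score function and the statistics of the EM algorithm are expectations of this form [2].

Sequential Monte Carlo methods solve this problem with $N$ particles. The forward-only smoother of Del Moral, Doucet and Singh [6] has variance $O(n/N)$ at cost $O(N^2)$ per step. The PaRIS algorithm of Olsson and Westerborn [16] lowers the cost to $O(N)$. Gloaguen, Le Corff and Olsson [7] extended PaRIS to the general model (1.1) and to densities that can only be estimated. Under strong mixing they proved an asymptotic variance bound $O(n/N)$, and an $O(n\varepsilon)$ bound on the effect of a bias $\varepsilon$ in the estimates. Later work has provided other backward sampling schemes [5, 13] and variational alternatives [3].

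The memory of PaRIS does not grow with $n$, but it grows in proportion to the precision $N$. We ask whether this is necessary. Earlier studies of memory in sequential Monte Carlo concern particular algorithms [10, 11], and we know of no earlier memory lower bound for additive smoothing. Our results all assume strong mixing and count the bits carried between steps. The $w$ most recent inputs and a random seed are free. PaRIS corresponds to $w=1$.

- With $S$ bits, the worst-case mean squared error at time $n>w$ is at least of order $n/S^{w}$ in the general model. It is at least of order $n/S^{w+1}$ in hidden Markov models (HMMs) with known dynamics. The extremal model is finite, time-homogeneous and correctly specified, and its size depends on $S$. A single infinite model serves for all $S$, with a polylogarithmic loss (Theorem 4.1).
- Both orders are attained for large $S$ and $n\le\exp(c\sqrt S)$, without logarithmic factors, by an algorithm that uses unbiased density estimates with bounded second moments (Theorem 4.4). For HMMs and $w=1$, it has mean squared error $O(n/N)$ with $O(N)$ estimates per step, as PaRIS does asymptotically, but it keeps only $O(\sqrt N)$ particles. No smoothness is assumed.
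- Deterministic algorithms accumulate error linearly in the worst case, as a biased model does. In the general model with $w=1$, their worst-case absolute error is of order $n$ for every $S$ (Theorem 4.2).

The closest earlier results concern two communicating parties. Estimating one correlation from $S$ bits has mean squared error of order $1/S$ [4, 9]. Gopalan, Meka, Raghavendra, Singhal and Wigderson [8] showed that a commonly known bounded kernel between the parties permits a quadratic saving, using a two-round debiasing protocol. They proved this saving optimal with Hadamard matrices. These results are the ancestors of our exponents 1 and 2, and we use both ideas from [8]. A square-root saving is also known for integrands in a reproducing kernel Hilbert space [17].

What is added here is the whole family of exponents, the accumulation of the lower bound over time, and a stable one-pass algorithm for the normalised measures (1.1). The general two-party problem of [8] needs two rounds to achieve the saving. One pass suffices for us because strong mixing allows future sample points to be drawn in advance.

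Section 2 defines the problem and Section 3 describes the algorithm. Section 4 states the results and Section 5 presents the extremal model. The proofs are in Appendices A–C.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the associated operator norm. The letters $c$ and $C$ denote positive constants that depend only on the parameters $\kappa$, $\varsigma$ and $w$ introduced below. Their values may change from line to line.

### 2.1. Model and aim

**(H1)** There is $\kappa>1$ such that $1\le\ell_t\le\kappa$ and $|\tilde h_t|\le1$ for all $t$.

Multiplying $\ell_t$ by a constant does not change (1.1). So (H1) is the strong mixing condition $\sigma_-\le\ell_t\le\sigma_+$ of [7], with $\kappa=\sigma_+/\sigma_-$.

**(H2)** We have $\ell_t(x,x')=q_t(x,x')g_t(x')$ and $\tilde h_t(x,x')=\tilde h^q_t(x,x')+\tilde h^g_t(x')$, where $q_t,g_t\ge1$ and $|\tilde h_t^q|,|\tilde h^g_t|\le1$. The pairs $(q_t,\tilde h^q_t)$ are available at all times.

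Given a window length $w\ge1$, we consider two settings, each with its own exponent $p$.

| Setting | Assumptions | Input $I_t$ at step $t$ | Exponent |
|---|---|---|---|
| general | (H1) | $(\ell_t,\tilde h_t)$ | $p=w$ |
| HMM | (H1), (H2) | $(g_t,\tilde h_t^g)$ | $p=w+1$ |

**Example 1** (state-space models). Let a hidden chain have transition density $q$, and let the observation $Y_t$ have conditional density $g(X_{t-1},X_t,\cdot)$, as in [7, Example 1]. The posterior is (1.1) with $\ell_t(x,x')\propto q(x,x')g(x,x',Y_t)$. If $g$ does not depend on its first argument, then $\ell_t$ factorises as in (H2).

### 2.2. Smoothers with bounded memory

**Definition 2.1.** An *$(S,w)$-smoother* has a random seed $R$, independent of the input, and a memory $\Sigma_t\in\{0,1\}^S$, with $\Sigma_0$ fixed. At step $t$ it computes
$$
(\Sigma_t,\hat h_t)=F_t(\Sigma_{t-1},I_{t-w+1},\dots,I_t,R),
$$
where $F_t$ is any measurable map and inputs with nonpositive index are omitted. The real number $\hat h_t$ is its estimate of $\phi_{0:t}h_t$.

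The spaces $(\mathsf X_t,\mu_t)$ are known to the smoother, and computation within a step is unrestricted. The lower bounds apply to all such smoothers. Our algorithm needs only the following access to the model.

**(H3)** We can sample from each $\mu_t$. While $(\ell_t,\tilde h_t)$ is available, we can evaluate $\tilde h_t$, and for any $(x,x')$ we can draw an estimate $\hat\ell_t(x,x')$ with mean $\ell_t(x,x')$ and second moment at most $\varsigma^2$. Each draw uses fresh randomness. In the HMM setting, this holds separately for $(q_t,\tilde h_t^q)$ and $(g_t,\tilde h_t^g)$.

## 3. A pseudo-marginal cascade smoother

Replacing a density by its values at $m$ random points leaves a residual. After one bounded kernel, this residual is a density of mean square $O(1/m)$. We sample that density too, and repeat through all available kernels. The residual finally discarded has variance $O(m^{-p})$.

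### 3.1. Layers

We propagate the mass and the additive statistic together, as a row vector in $\mathbb R^2$. Put
$$
U(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix},\qquad M_t(x,x')=\ell_t(x,x')\,U(\tilde h_t(x,x')),
$$
and note that $U(y)U(y')=U(y+y')$. For $s<t$, let
$$
M_{s,t}(x_s,x_t)=\int M_{s+1}(x_s,x_{s+1})\cdots M_t(x_{t-1},x_t)\prod_{s<r<t}\mu_r(dx_r).
$$
For an $\mathbb R^2$-valued measure $\nu$ on $\mathsf X_s$, write $\nu M_{s,t}(x')=\int\nu(dx)M_{s,t}(x,x')$. Let $Z_t$ be the normalising constant of $\phi_{0:t}$ and let $\theta_t=\phi_{0:t}h_t$. With $\nu_0=(1,0)\mu_0$, we have
$$
\int\nu_0M_{0,t}\,d\mu_t=(Z_t,Z_t\theta_t).
$$

For each $t\ge1$, draw particles $\xi_t^1,\dots,\xi_t^m$ independently from $\mu_t$. They are part of the seed. A *layer* at time $t$ is a family $\nu=(\nu^j)_{j\le m}$ of row vectors, identified with the measure $m^{-1}\sum_j\nu^j\delta_{\xi_t^j}$. The only layer at time 0 is $\nu_0$. We use two operations on layers, always with fresh randomness.

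*Path estimates.* To estimate $\nu M_{s,t}(x_t)$ without bias, choose $j$ uniformly and set $x_s=\xi_s^j$. Draw $x_r\sim\mu_r$ for $s<r<t$, and return
$$
\nu^j\prod_{r=s+1}^t\hat\ell_r(x_{r-1},x_r)\,U(\tilde h_r(x_{r-1},x_r)).
$$
For $\nu=\nu_0$, draw $x_0\sim\mu_0$ and use $(1,0)$ in place of $\nu^j$.

*Rounding.* Write $\nu^j=(\alpha^j,\beta^j)$, and put $\|y\|^2=m^{-1}\sum_j(y^j)^2$ for $y\in\mathbb R^m$. Choose an integer $\vartheta\in[-m,m]$ minimising $\|\beta-\vartheta\alpha\|$, and set $\delta=\beta-\vartheta\alpha$. For each $y\in\{\alpha,\delta\}$, let $\lambda_y$ be the smallest number of the form $2^em^{-p-1}$, with integer *exponent* $e\ge0$, that is at least $\|y\|$. Round each $y^j$ to an adjacent multiple $\hat y^j$ of $\lambda_y$, independently and without bias. Set
$$
\mathsf{round}(\nu)=(\hat\alpha,\hat\delta+\vartheta\hat\alpha).
$$
This is norm-scaled stochastic rounding as in [1], preceded by a centring step.

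The integers $\hat y^j/\lambda_y$ have absolute values summing to at most $2m$. With unary coding, a rounded layer therefore occupies $O(m)$ bits, provided that its two exponents are below $2^m$.

### 3.2. Runs

A *run* of depth $p$ and width $m$ holds $p$ consecutive layers. It starts with $\nu_0$ and with zero layers at times $1,\dots,p-1$. Its updates are called *sweeps*. The integer $r_0$ below is a constant fixed in Proposition 4.3.

> **Algorithm 1: sweep $k\ge0$.**
>
> *Data:* $\nu_k,\dots,\nu_{k+p-1}$. *Result:* the new layers $\nu'_{k+1},\dots,\nu'_{k+p}$.
>
> Set $d_k\leftarrow\nu_k$ and $\nu_{k+p}\leftarrow0$. For $t=k+1,\dots,k+p$:
>
> 1. For each $j\le m$ and each $s\in\{k,\dots,t-1\}$, average $r_0m^{p-1}$ path estimates of $d_sM_{s,t}(\xi_t^j)$. Let $\hat f_t^j$ be the sum of these averages over $s$.
> 2. Set $\nu_t'\leftarrow\mathsf{round}(\nu_t+\hat f_t)$ and $d_t\leftarrow\nu_t-\nu'_t$.

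In the general setting, sweep $k$ is performed at step $k+p$. It uses the inputs $k+1,\dots,k+p$, which are then in the window.

The *read-out* at time $b\ge1$ uses the layers left by sweep $b-p$, or the initial layers if $b<p$. For each such layer $\nu_s$ with $s<b$, average $m^p$ path estimates of $\nu_sM_{s,b}(x)$, each with a fresh $x\sim\mu_b$. Add these averages to $\nu_b(\mathsf X_b)$ and call the result $(\hat Z,\hat D)$. It estimates $(Z_b,Z_b\theta_b)$. A sweep and a read-out each use $O(m^p)$ density estimates.

*HMM variant.* Here $p=w+1$, and sweep $k$ is performed at step $k+p-1$, after the read-out of that step. In its last pass, $t=k+p$, we replace $M_t$ by the known factor $q_tU(\tilde h^q_t)$. At the start of step $t$, we complete the sweep by multiplying each $\nu_t'^j$ by $\hat g_t(\xi_t^j)U(\tilde h_t^g(\xi^j_t))$. The next sweep rounds this layer again during the same step. Thus only $w$ inputs are consulted, and only rounded layers are carried between steps.

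### 3.3. The full smoother

The ratio $\hat D/\hat Z$ is biased, and its bias could accumulate over time. We therefore use overlapping blocks, in the spirit of fixed-lag smoothing [15], and correct the ratio in each block.

Let $B=\lfloor\sqrt m\rfloor$. Block $i\ge0$ has *core* $\{iB+1,\dots,(i+1)B\}$ and *range* $\{(i-1)^+B+1,\dots,(i+2)B\}$. Its model is (1.1) started from $\mu_{(i-1)^+B}$, with the densities $\ell_t$ of the range and with $\tilde h_t$ replaced by zero outside the core. At time $n$, both core and range are cut off at $n$. Write $b\le3B$ for the current length of the range. Sweeps reaching beyond the full range are omitted.

Each block has six *fine* runs, of depth $p$ and width $m$. It also has $3B+1$ *coarse* runs, of depth 1 and width $C_1B$, for a large integer constant $C_1$. The coarse runs use the general version of Algorithm 1, with $\hat\ell=\hat q\hat g$ in the HMM setting. All runs are independent, and their read-outs are combined as follows.

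> **Algorithm 2: block estimate.**
>
> 1. Let $\theta^\circ$ be the median of the ratios $\hat D/\hat Z$ of five fine runs. Each ratio is clipped to $[-b,b]$, and is set to 0 if $\hat Z\le0$.
> 2. Let $Z^\circ$ be the larger of 1 and the median of $\hat Z$ over $2B+1$ coarse runs.
> 3. From the other coarse runs, form
> $$W=\frac1{Z^\circ}\sum_{k=0}^B\prod_{l=1}^k\Big(1-\frac{\hat Z^{(l)}}{Z^\circ}\Big).$$
> 4. With $(\hat Z,\hat D)$ from the sixth fine run, return $\hat\theta=\theta^\circ+(\hat D-\theta^\circ\hat Z)W$.

Step 3 truncates the usual series estimator of a reciprocal; see [12].

When a block ends, its estimate is rounded to the nearest multiple of $2^{-B}$ and added to a running total. The output $\hat h_n$ is this total plus the estimates of the open blocks with nonempty core, clipped to $[-n,n]$. If an exponent or the absolute value of the total ever reaches $2^m$, the smoother declares an *overflow* and outputs 0 from then on.

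## 4. Theoretical results

### 4.1. Lower bounds

Fix $\kappa>1$, $w\ge1$ and one of the two settings. Define $a\in(0,1)$ by $\big(\frac{1+a}{1-a}\big)^{p+1}=\kappa$. In the first theorem, expectations are over the seed and over observations drawn from the model. The smoother may be designed for that model.

**Theorem 4.1.**

*(i) For every $S\ge1$, the chosen setting contains a time-homogeneous state-space model with finite state and observation spaces, and with $\tilde h_t$ not depending on $t$ or the data, in which every $(S,w)$-smoother satisfies*
$$
\mathbb E(\hat h_n-\phi_{0:n}h_n)^2\ge\frac{a^{2p+2}}{2\,(32S)^{p}}\Big\lfloor\frac{n-1}{w}\Big\rfloor\qquad\text{for all }n\ge1.
$$

*(ii) The setting contains one time-homogeneous model, with infinite spaces, in which for all $S\ge1$ and $n>w$ every $(S,w)$-smoother satisfies*
$$
\mathbb E(\hat h_n-\phi_{0:n}h_n)^2\ge\frac{c\,n}{S^{p}\log^{4p+4}(S+1)}.
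$$

Without randomisation, the errors can be made to point in the same direction.

**Theorem 4.2.** *Consider the model of Theorem 4.1(i) and an $(S,w)$-smoother that does not use its seed. For every $n\ge1$, there is an observation record for which*
$$
|\hat h_n-\phi_{0:n}h_n|\ge\frac{a^{p+1}}{8\,(32S)^{(p-1)/2}}\Big\lfloor\frac{n-1}{w}\Big\rfloor .
$$

### 4.2. Error of the cascade smoother

The next proposition covers both versions of Algorithm 1. It also covers the coarse runs, on taking $p=1$.

**Proposition 4.3.** *Assume (H1) and (H3), and also (H2) for the HMM variant. There are constants $r_0$, $c_0$ and $C$ such that, for $1\le b\le c_0m$, the read-out at time $b$ of a run of depth $p$ and width $m$ has mean $(Z_b,Z_b\theta_b)$ and satisfies*
$$
\mathbb E\Big(\frac{\hat Z}{Z_b}-1\Big)^2+\mathbb E\Big(\frac{\hat D-\theta_b\hat Z}{Z_b}\Big)^2\le\frac{Cb}{m^p}.
\tag{4.1}
$$
*The probability that an exponent reaches $2^m$ in sweeps $0,\dots,b-p$ is at most $Ce^{-m}$.*

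**Theorem 4.4.** *In either setting, assume (H3). There are constants $S_0$, $c$ and $C$ such that the following holds for every $S\ge S_0$. The cascade smoother, with a suitable $m$ of order $S$, is an $(S,w)$-smoother that draws at most $CS^p$ density estimates per step. For every input sequence and every $n$,*
$$
\mathbb E(\hat h_n-\phi_{0:n}h_n)^2\le C\big(nS^{-p}+n^3e^{-c\sqrt S}\big).
$$
*The constants do not depend on the state spaces. If the seed cannot be reread, it suffices to store $O(S)$ particles in addition to the $S$ bits.*

### 4.3. The minimax rate

Define
$$
\mathcal R_n(S,w)=\sup\ \inf_{(S,w)\text{-smoothers}}\ \sup_{\text{inputs}}\ \mathbb E(\hat h_n-\phi_{0:n}h_n)^2 .
$$
The first supremum is over what is known in advance: the spaces and, in the HMM setting, the pairs $(q_t,\tilde h^q_t)$. Exact evaluation satisfies (H3) with $\varsigma=\kappa$. Theorems 4.1(i) and 4.4 therefore give the following.

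**Corollary 4.5.** *For $S\ge S_0$ and $w<n\le\exp(c\sqrt S)$, with constants depending only on $\kappa$ and $w$,*
$$
\mathcal R_n(S,w)\asymp\begin{cases}n/S^{w}&\text{in the general setting,}\\ n/S^{w+1}&\text{in the HMM setting.}\end{cases}
$$

**Remark 4.6** (comparison with PaRIS). An implementation of PaRIS that uses $L$ bits for each particle, including its weight and statistic, is an $(NL,1)$-smoother. In the general setting, no algorithm with that memory improves on the order $n/N$ in the worst case by more than a factor $O(L)$.

On the other hand, take $S\asymp N^{1/p}$ in Theorem 4.4. For $n\le\exp(cN^{1/(2p)})$, this gives mean squared error $O(n/N)$ with $O(N)$ density estimates per step and $O(N^{1/p})$ particles. Known dynamics, or one retained input, thus reduce $N$ particles to $O(\sqrt N)$. We have not optimised the constants and make no claim about practical performance.

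**Remark 4.7** (biased estimates). Suppose that the estimates have means $\ell_t^\varepsilon\ne\ell_t$ and that our assumptions hold for $\ell^\varepsilon_t$. Then Theorem 4.4 applies to the path measures built from $\ell_t^\varepsilon$. If $\ell_t$ also satisfies (H1) and $\sup_{t,x}\int|\ell^\varepsilon_t-\ell_t|(x,\cdot)\,d\mu_t\le\varepsilon$, then by [7, Theorem 4.10] the two smoothed expectations differ by at most $Cn\varepsilon$. The error bound therefore acquires a term $Cn^2\varepsilon^2$.

**Remark 4.8** (the restrictions). Each observation in Theorem 4.1(i) has $\Theta(S)$ bits. Large observations are needed, because short ones can be copied into memory to lengthen the window.

Some upper limit on $n$ is also needed in Corollary 4.5. Take $\ell_t\equiv1$, let $\tilde h_1,\dots,\tilde h_{n-w}$ equal one constant drawn uniformly from $[0,1]$, and let the later terms vanish. Given the seed, $\hat h_n$ takes at most $2^S$ values, so its mean squared error is at least $(n-w)^24^{-S}/12$. We do not know whether the limit $\exp(c\sqrt S)$ can be raised to $\exp(cS)$.

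## 5. An extremal example

In the following model, the posterior mean of a hidden sign is a bilinear form in two observations that lie $w$ steps apart. These observations are never in the window together.

Let $(\omega_j)_{j\ge1}$ be nonnegative weights summing to 1. Products and sums over $j$ are restricted to $\omega_j>0$. Let $K_j=2^j$, and let $H_j$ be a Hadamard matrix of order $K_j$. Thus $H_j$ has entries $\pm1$ and $K_j^{-1/2}H_j$ is orthogonal. Equip
$$
\mathsf E=\prod_j\big(\{1,\dots,K_j\}\times\{\pm1\}\big),\qquad \mathsf V=\prod_j\{\pm1\}^{K_j}
$$
with their uniform laws. For $z=(i_j,e_j)_j$ and $z'=(i'_j,e'_j)_j$ in $\mathsf E$, and for $v=(v^j)_j\in\mathsf V$, put
$$
v[z]=\sum_j\omega_je_jv^j(i_j),\qquad H[z,z']=\sum_j\omega_je_je_j'H_j(i_j,i_j').
$$
Both functions are bounded by 1 and have mean zero in each argument.

The state is $x=(z^0,z^1,\dots,z^p)\in\{\pm1\}\times\mathsf E^p$. Its initial law and all reference measures are uniform. The transition density is
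$$
q(x_{t-1},x_t)=\prod_{r=1}^{p-1}\big(1+aH[z_{t-1}^r,z_t^{r+1}]\big).
$$
The observation $Y_t=(v_t,u_t)\in\mathsf V^2$ has conditional density
$$
\big(1+az_t^0\,v_t[z_t^1]\big)\times
\begin{cases}1+a\,u_t[z^p_{t-1}]&\text{in the general setting,}\\ 1+a\,u_t[z_t^p]&\text{in the HMM setting.}\end{cases}
$$
Finally, $\tilde h_t=z_t^0$.

Each $\ell_t$ is a product of $p+1$ factors in $[1-a,1+a]$. After each factor is divided by $1-a$, (H1) holds. In the HMM setting (H2) holds too, with $\tilde h^q_t=0$.

**Lemma 5.1.** *The observations are independent and uniform on $\mathsf V^2$, and*
$$
\phi_{0:n}h_n=\sum_{t=1}^{n-w}\sum_j\gamma_j\,(v_t^j)^{\mathsf T}O_j\,u_{t+w}^j,
\tag{5.1}
$$
*where $\gamma_j=(a\omega_j)^{p+1}K_j^{-(p+1)/2}$ and $O_j=(K_j^{-1/2}H_j)^{p-1}$ is orthogonal.*

## Appendix A. Proofs of Lemma 5.1 and Theorems 4.1 and 4.2

*Proof of Lemma 5.1.* Group the coordinates of the path into diagonals
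$$
(z_t^0,z_t^1,z_{t+1}^2,\dots,z^p_{t+p-1}),\qquad t\in\mathbb Z,
$$
keeping only coordinates with time index in $\{0,\dots,n\}$. Each factor of the joint density of $(X_{0:n},Y_{1:n})$ involves a single diagonal. In both settings, the factors of diagonal $t$ are
$$
1+az^0_tv_t[z_t^1],\qquad 1+aH[z^r_{t+r-1},z_{t+r}^{r+1}]\quad(1\le r<p),\qquad 1+a\,u_{t+w}[z^p_{t+p-1}].
$$
Only those belonging to steps $1,\dots,n$ are present. Integrating the coordinates from left to right removes the factors one at a time, and each has mean one. Hence $Y_{1:n}$ has density 1.

Now insert $z_t^0$, for $1\le t\le n$. The first integration gives $av_t[z^1_t]$. This has the form $\sum_je_jy^j(i_j)$, with row vectors $y^j=a\omega_j(v_t^j)^{\mathsf T}$. The signs $e_j$ are centred and independent, so any function of this form has the following properties.

- Its mean is zero.
- Its integral against $1+aH[\cdot,z']$ has the same form in $z'$, with $y^j$ replaced by $a\omega_jK_j^{-1}y^jH_j$.
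- Its integral against $1+au[\cdot]$ is $\sum_ja\omega_jK_j^{-1}y^ju^j$.

The posterior mean of $z_t^0$ is therefore zero if $t+w>n$. Otherwise it equals $\sum_j(a\omega_j)^{p+1}K_j^{-p}(v^j_t)^{\mathsf T}H_j^{p-1}u^j_{t+w}$. Summing over $t$ gives (5.1). ∎

We need a form of the standard level-one inequality; see [14].

**Lemma A.1.** *Partition $\{\pm1\}^K$ into at most $2^S$ cells. Let $V$ be uniform, and let $\bar V$ be the barycentre of its cell. Then $\mathbb E|\bar V|^2\le2S\ln2$.*

*Proof.* Let $\mathsf C$ be a cell with barycentre $\bar v$ and probability $\pi$. By Jensen's inequality and $\cosh y\le e^{y^2/2}$,
$$
e^{|\bar v|^2}\le\mathbb E\big[e^{\bar v^{\mathsf T}V}\mid V\in\mathsf C\big]\le\pi^{-1}e^{|\bar v|^2/2}.
$$
Hence $|\bar v|^2\le2\ln(1/\pi)$. Averaging over the cells gives twice the entropy of the partition, which is at most $2S\ln 2$. ∎

*Proof of Theorem 4.1.* Fix the index $j$ with $16S\le K_j<32S$, and write $K,\gamma,O$ for $K_j,\gamma_j,O_j$. Let $J=\lfloor(n-1)/w\rfloor$, and put
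$$
V_i=v^j_{(i-1)w+1},\qquad \mathbf u_i=u^j_{iw+1},\qquad 1\le i\le J.
$$
Call $V_1,\dots,V_J$ *hidden*. Call the seed and all other components of $Y_{1:n}$ *revealed*. By (5.1),
$$
\phi_{0:n}h_n=\gamma\sum_{i=1}^JV_i^{\mathsf T}O\mathbf u_i+\text{a function of the revealed variables}.
\tag{A.1}
$$

During steps $(i-1)w+1,\dots,iw$, the only hidden vector in the window is $V_i$. Therefore
$$
\Sigma_{iw}=\Psi_i(\Sigma_{(i-1)w},V_i),
$$
where the map $\Psi_i$ is determined by the seed and the revealed data up to step $iw$. Define the cell
$$
\mathsf C_i=\{v:\Psi_i(\Sigma_{(i-1)w},v)=\Sigma_{iw}\}.
$$

Let $\mathcal G$ be generated by the revealed variables and by $\Sigma_w,\Sigma_{2w},\dots,\Sigma_{Jw}$. No hidden vector is in the window after step $Jw$, and $n>Jw$. So $\hat h_n$ is $\mathcal G$-measurable.

Given the revealed variables, the hidden vectors are independent and uniform. Prescribing $\Sigma_w,\dots,\Sigma_{Jw}$ restricts them exactly to the product set $\mathsf C_1\times\dots\times\mathsf C_J$. Given $\mathcal G$, they are thus independent and uniform on their cells. If $\Gamma_i$ is the covariance matrix of the uniform law on $\mathsf C_i$, then (A.1) yields
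$$
\mathbb E(\hat h_n-\phi_{0:n}h_n)^2\ge\mathbb E\operatorname{Var}(\phi_{0:n}h_n\mid\mathcal G)=\gamma^2\sum_{i=1}^J\mathbb E\big[\mathbf u_i^{\mathsf T}O^{\mathsf T}\Gamma_iO\mathbf u_i\big].
$$

The matrix $\Gamma_i$ is a function of the seed and $Y_{1:iw}$, so it is independent of $\mathbf u_i$. The $i$th expectation therefore equals $\mathbb E\operatorname{tr}\Gamma_i$. Given the revealed variables and $\Sigma_{(i-1)w}$, the vector $V_i$ is uniform and $\mathsf C_i$ is its cell in a partition with at most $2^S$ cells. Lemma A.1 gives
$$
\mathbb E\operatorname{tr}\Gamma_i\ge K-2S\ln2\ge K/2.
$$
Thus
$$
\mathbb E(\hat h_n-\phi_{0:n}h_n)^2\ge\tfrac12J\gamma^2K=\tfrac12J(a\omega_j)^{2p+2}K^{-p}.
$$
For (i), take $\omega_j=1$. For (ii), take $\omega_l=1/(l(l+1))$ for all $l\ge1$, and use $j\le C\log(S+1)$. ∎

*Proof of Theorem 4.2.* Keep the notation above, and consider any partition of $\{\pm1\}^K$ into at most $2^S$ cells. Let $V$ be uniform and, given $V$, let $V'$ be uniform on its cell. Put $\mathbf u=\operatorname{sign}(O^{\mathsf T}V)$, with $\operatorname{sign}0=1$.

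Each coordinate of $O^{\mathsf T}V$ has second moment 1 and fourth moment at most 3. By Hölder's inequality, its absolute mean is at least $1/\sqrt3$. Lemma A.1, the Cauchy–Schwarz inequality and $K\ge16S$ give
$$
\mathbb E\big[(V-V')^{\mathsf T}O\mathbf u\big]\ge K/\sqrt3-\sqrt{2SK\ln2}\ge K/4 .
$$
Hence some $v,v'$ in one cell and some sign vector $\mathbf u$ satisfy $(v-v')^{\mathsf T}O\mathbf u\ge K/4$.

Fix all revealed data other than $\mathbf u_1,\dots,\mathbf u_J$. The map $\Psi_i$ does not depend on $\mathbf u_i,\dots,\mathbf u_J$. For $i=1,\dots,J$ in turn, we may therefore choose such a triple $(V_i,V_i',\mathbf u_i)$ for the partition induced by $\Psi_i(\Sigma_{(i-1)w},\cdot)$.

The records with hidden vectors $(V_i)$ and $(V_i')$ produce the same states $\Sigma_{iw}$ and the same output $\hat h_n$. By (A.1), their targets differ by at least $J\gamma K/4$. One of the two errors is therefore at least $J\gamma K/8=Ja^{p+1}K^{-(p-1)/2}/8$. ∎

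## Appendix B. Proof of Proposition 4.3

### B.1. Preparatory bounds

We first recall a standard forgetting property [2, Section 4.3]. Put $\rho=1-1/\kappa$. Consider a law on $(x_s,\dots,x_T)$ proportional to $\prod_{t=s+1}^T\ell_t$ times a product measure. The interior factors of this product measure are the $\mu_t$, and its two end factors are arbitrary finite nonzero measures.

This law is Markov in both directions. Each forward kernel is proportional to $\ell_t(x,x')\pi(dx')$, for a measure $\pi$ that depends neither on $x$ nor on the left end factor. It is therefore minorised by $\kappa^{-1}$ times a probability measure. The symmetric statement holds for the backward kernels. Consequently:

**(F)** Changing the left end factor changes the mean of $\tilde h_t$ by at most $2\rho^{t-1-s}$. Changing the right end factor changes it by at most $2\rho^{T-t}$.

Put $\Lambda_t=Z_tU(\theta_t)$, with $\Lambda_0$ the identity. For a row vector $y=(\alpha,\beta)$ and a layer $\nu$ at time $t$, define
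$$
|y|_t^2=|y\Lambda_t^{-1}|^2=\frac{\alpha^2+(\beta-\theta_t\alpha)^2}{Z_t^2},\qquad\|\nu\|_t^2=\frac1m\sum_j|\nu^j|_t^2,\qquad\|\nu_0\|_0=1.
$$

**Lemma B.1.** *For all $s<t$ and all $x,x'$, we have $|\Lambda_sM_{s,t}(x,x')\Lambda_t^{-1}|\le C$. Moreover, $|\theta_t-\theta_{t-1}|\le C$ and $1\le Z_{t-1}\le Z_t\le\kappa^t$.*

*Proof.* Write $M_{s,t}=\ell_{s,t}U(\tau_{s,t})$. Here $\ell_{s,t}$ is scalar, and $\tau_{s,t}(x,x')$ is the mean of $\sum_{s<r\le t}\tilde h_r$ given $x_s=x$ and $x_t=x'$.

Any two values of $\ell_{s,t}$ have ratio at most $\kappa^2$, and $Z_t/Z_s$ is an average of these values. So $Z_s\ell_{s,t}/Z_t\le\kappa^2$.

By (F), the oscillation of $\tau_{s,t}$ is at most $4\kappa$, and that of the conditional mean of $h_s$ given $x_s$ is at most $2\kappa$. Now $\theta_s$ is an average of the latter function, while $\theta_t$ is another average of it plus an average of $\tau_{s,t}$. Hence $|\theta_s+\tau_{s,t}-\theta_t|\le6\kappa$. The first claim follows from
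$$
\Lambda_sM_{s,t}\Lambda_t^{-1}=(Z_s\ell_{s,t}/Z_t)\,U(\theta_s+\tau_{s,t}-\theta_t).
$$
Taking $s=t-1$ gives the second claim. The third follows from (H1). ∎

By the lemma and (H3), if $t-s\le p$, then given $\nu$ and $x$ a path estimate $\hat y$ of $\nu M_{s,t}(x)$ satisfies
$$
\mathbb E|\hat y|_t^2\le C\|\nu\|_s^2.
\tag{B.1}
$$

For a random $\mathbb R^2$-valued measure $e$ on $\mathsf X_t$, put $[e]_t^2=\sup_\psi\mathbb E(e\psi)^2$. The supremum is over deterministic column-vector functions $\psi$ with $|\Lambda_t\psi(x)|\le1$ for all $x$. Every layer satisfies $[\nu]_t^2\le\mathbb E\|\nu\|_t^2$. Testing $e$ against the two columns of $M_{t,T}(\cdot,x)\Lambda_T^{-1}$ and using Lemma B.1 gives
$$
\sup_x\mathbb E|eM_{t,T}(x)|_T^2\le C[e]_t^2,\qquad t<T.
\tag{B.2}
$$

**Lemma B.2.** *Given a layer $\nu$ at time $t\le m$, the errors $\mathsf{round}(\nu)^j-\nu^j$ are centred and independent. Each has $|\cdot|_t$-norm at most $C(\|\nu\|_t+m^{-p})$.*

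*Proof.* The first claim holds by construction. Put $\Delta=\|\beta-\theta_t\alpha\|$. Since $|\theta_t|\le m$, comparison with an integer nearest to $\theta_t$ gives $\|\delta\|\le\Delta+\|\alpha\|/2$. The triangle inequality gives $|\vartheta-\theta_t|\,\|\alpha\|\le\|\delta\|+\Delta$. Also, $\lambda_y\le2\|y\|+m^{-p-1}$.

The error in $\alpha^j$ is at most $\lambda_\alpha$. The error in $\beta^j-\theta_t\alpha^j$ is at most
$$
\lambda_\delta+|\vartheta-\theta_t|\lambda_\alpha\le4\|\delta\|+2\Delta+(2m+1)m^{-p-1}.
$$
Dividing by $Z_t\ge1$ completes the proof. ∎

### B.2. The residuals of a sweep

Consider a sweep $k\le b-p$. Put $e_k=d_k$ and, for $k<t\le k+p$, put
$$
f_t=\sum_{s=k}^{t-1}d_sM_{s,t},\qquad e_t=f_t\mu_t+d_t,\qquad\eta_t^j=\nu_t'^j-\nu_t^j-f_t(\xi_t^j).
$$
We add a superscript $(k)$ when the sweep must be specified. In the HMM variant, $\nu'_{k+p}$ and $d_{k+p}$ refer to the completed layer. From the definitions,
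$$
\sum_{s=k}^td_sM_{s,T}=e_tM_{t,T}\quad(T>t),\qquad\text{and in particular}\qquad f_t=e_{t-1}M_{t-1,t}.
\tag{B.3}
$$

Particles are reused by successive sweeps, so we record the two independence properties that we need.

(a) *The function $f_t$ is independent of $(\xi_t^j)_j$.* No operation passes information from a later layer to an earlier one. By induction over the operations, $d_s$ depends only on the particles of times at most $s$ and on the randomness used to update layers of those times.

(b) *Given $(\xi_t^j)_j$ and everything computed before pass $t$, the $\eta_t^j$ are centred and uncorrelated across $j$.* The Monte Carlo errors are centred and independent. Given these, so are the rounding errors. In the last pass of the HMM variant we have $\nu_t=0$, and multiplication by independent unbiased factors preserves the property.

We can write
$$
e_t\psi=\Big(\int f_t\psi\,d\mu_t-\frac1m\sum_jf_t(\xi_t^j)\psi(\xi^j_t)\Big)-\frac1m\sum_j\eta_t^j\psi(\xi_t^j).
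$$
Properties (a) and (b) therefore imply
$$
[e_t]_t^2\le\frac2m\Big(\sup_x\mathbb E|f_t(x)|_t^2+\mathbb E\|\eta_t\|_t^2\Big).
\tag{B.4}
$$

The particles of time $k+p$ are first used in the last pass of sweep $k$. So, for deterministic $\psi$, the variable $e^{(k)}_{k+p}\psi$ has mean zero given all earlier sweeps. Thus *the final residuals of successive sweeps are martingale differences.*

### B.3. Completion of the proof

Let $\nu_k^*$ be the layer at time $k$ on entry to sweep $k$. Put
$$
A_k=\max_{l\le k}\mathbb E\|\nu_l^*\|_l^2\ge1.
$$

*Step 1: each pass gains a factor $1/m$.* Suppose that, on entry to sweep $k$,
$$
\mathbb E\|\nu_{k+i}\|_{k+i}^2\le m^{1-i}A_k,\qquad1\le i\le p.
\tag{B.5}
$$
This is true for $k=0$. We claim that, for $1\le i\le p$ and $t=k+i$,
$$
\mathbb E\|\nu_t'\|_t^2+\mathbb E\|d_t\|_t^2\le C_*m^{1-i}A_k,\qquad[e_t]_t^2\le C_*m^{-i}A_k,
\tag{B.6}
$$
where $C_*$ does not depend on $k$, $m$ or $r_0\ge1$.

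We use induction on $i$, starting from $[e_k]_k^2\le\mathbb E\|d_k\|^2_k\le A_k$. By (B.2) and (B.3),
$$
\sup_x\mathbb E|f_t(x)|_t^2\le Cm^{1-i}A_k.
$$
By (a), the same bound holds for $\mathbb E|f_t(\xi_t^j)|_t^2$. By (B.1),
$$
\mathbb E|\hat f_t^j-f_t(\xi_t^j)|_t^2\le\frac{C}{r_0m^{p-1}}\sum_{s=k}^{t-1}\mathbb E\|d_s\|_s^2\le\frac{CA_k}{r_0m^{p-1}}.
\tag{B.7}
$$
Together with (B.5), these bounds give $\mathbb E\|\nu_t+\hat f_t\|_t^2\le Cm^{1-i}A_k$. By Lemma B.2, the mean squared norms of $\nu_t'$, $d_t$ and $\eta_t$ are then all at most $Cm^{1-i}A_k$. Finally, (B.4) bounds $[e_t]_t^2$ by $Cm^{-i}A_k$.

In the last pass of the HMM variant, apply the same estimates with $q_tU(\tilde h_t^q)$ in place of $M_t$. This is permitted because $q_t\le\kappa$, so Lemma B.1 bounds $\Lambda_{t-1}q_tU(\tilde h_t^q)\Lambda_t^{-1}$. The subsequent multiplication by $\hat g_tU(\tilde h_t^g)$ increases mean squared norms by at most a constant factor.

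There are only $p$ passes, so (B.6) follows. For $i\ge2$, layer $k+i$ moves to position $i-1$ in the next sweep, and the new last layer is zero. Hence (B.5) holds for sweep $k+1$ with an extra factor $C_*/m$. If $m\ge C_*$, then (B.5) and (B.6) hold for all the sweeps considered.

*Step 2: $A_k$ is bounded.* By (B.3), a sweep $l<k$ decreases the sum $\sum_{s\le k}\nu_sM_{s,k+1}$, taken over the layers currently held, by $e^{(l)}_{t(l)}M_{t(l),k+1}$. Here $t(l)=\min(l+p,k)$. Telescoping gives
$$
f^{(k)}_{k+1}=\nu_k^*M_{k,k+1}=\nu_0M_{0,k+1}-\sum_{l<k}e^{(l)}_{t(l)}M_{t(l),k+1}.
$$

The first term on the right has $|\cdot|_{k+1}$-norm at most $C$, by Lemma B.1. The terms with $l+p\le k$ are martingale differences. By (B.2) and (B.6), each has mean squared norm at most $Cm^{-p}A_k$. There are at most $p-1$ other terms, each of mean squared norm at most $CA_k/m$. Therefore
$$
\sup_x\mathbb E|f_{k+1}^{(k)}(x)|_{k+1}^2\le C(1+bA_k/m).
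$$

Now $\nu^*_{k+1}=\mathsf{round}(\nu_{k+1}+\hat f_{k+1})$, and Step 1 gives $\mathbb E\|\nu_{k+1}\|_{k+1}^2\le C_*A_k/m$. Using (a), (B.7) and Lemma B.2, we obtain
$$
\mathbb E\|\nu^*_{k+1}\|_{k+1}^2\le C'\Big(1+\Big(\frac bm+\frac1{r_0}\Big)A_k\Big),
$$
with $C'\ge1$ independent of $r_0$.

Choose $r_0\ge4C'$ and $c_0=\min\{1/(4C'),1/C_*\}$. Then $1\le b\le c_0m$ implies both $m\ge C_*$ and $A_{k+1}\le\max(A_k,C'+A_k/2)$. By induction, $A_k\le2C'$.

*Step 3: the read-out.* For $s<b$, let $\Phi_s(x)=\int M_{s,b}(x,x')\mu_b(dx')$, and let $\Phi_b$ be the identity matrix. Then $|\Lambda_s\Phi_s\Lambda_b^{-1}|\le C$. Telescoping as before, the layers used by the read-out satisfy
$$
\sum_{s\le b}\nu_s\Phi_s=(Z_b,Z_b\theta_b)-\sum_{k=0}^{b-p}e^{(k)}_{k+p}\Phi_{k+p}.
$$
The last sum is centred, and its mean squared $|\cdot|_b$-norm is at most $Cbm^{-p}$. The path estimates of the read-out add a centred error, of mean squared norm at most $Cm^{-p}$ by (B.1) and (B.6). This proves unbiasedness and (4.1).

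*Step 4: the exponents.* Every layer $\nu$ submitted to rounding at a time $t$ has $\mathbb E\|\nu\|_t^2\le C$. Both $\|\alpha\|$ and $\|\delta\|$ are at most $2\kappa^m\|\nu\|_t$. An exponent reaches $2^m$ only if one of these norms exceeds $m^{-p-1}2^{2^m-1}$. There are at most $pm$ roundings, so Markov's inequality bounds the total probability by $Ce^{-m}$. ∎

## Appendix C. Proof of Theorem 4.4

Take $m$ large enough that $3B\le c_0m$. Choose $C_1$ so that Proposition 4.3 applies to the coarse runs, with the right side of (4.1) at most $1/256$.

*Resources.* At most three blocks are open at any time. Each holds $6p$ layers of width $m$ and $3B+1$ layers of width $C_1B$. With the running total and an overflow flag, these occupy at most $C_2m$ bits for a constant $C_2$. Take $m=\lfloor S/C_2\rfloor$.

A step uses $O(m^p+B^2)=O(S^p)$ density estimates. The particles of the current layers number $O(m)$, and they are the only part of the seed that is reread.

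Until the last paragraph, we analyse the smoother with unbounded registers, so that no overflow occurs.

*One block.* Let $Z$ and $\theta$ be the normalising constant and smoothed expectation of the block model. Let $\chi=Cbm^{-p}$ be the bound in (4.1) for a fine run.

Call a fine run *good* if $\hat Z\ge Z/2$. This fails with probability at most $4\chi$. For a good run, the clipped ratio is within $2|\hat D-\theta\hat Z|/Z$ of $\theta$. If at least three of the five runs are good, their overall median lies between two good ratios. Hence
$$
\mathbb E(\theta^\circ-\theta)^2\le20\chi+(2b)^2\cdot10(4\chi)^3\le C\chi,
\tag{C.1}
$$
where we used $b\chi\le CB^2/m\le C$.

A coarse run has $|\hat Z/Z-1|>1/4$ with probability at most $1/16$. Since $Z\ge1$,
$$
\mathbb P(|Z^\circ/Z-1|>1/4)\le2^{2B+1}16^{-B-1}\le4^{-B}.
\tag{C.2}
$$

Condition on a value of $Z^\circ$ with $|Z^\circ/Z-1|\le1/4$, and put $y=1-Z/Z^\circ$. Then $|y|\le1/3$. The factors $1-\hat Z^{(l)}/Z^\circ$ are independent, with mean $y$ and second moment at most $1/9+1/144\le1/4$. Therefore
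$$
\mathbb E[ZW]=1-y^{B+1},\qquad\mathbb E(ZW)^2\le(8/3)^2.
$$

The error of the block estimate is
$$
\hat\theta-\theta=(\theta^\circ-\theta)+\Big(\frac{\hat D-\theta\hat Z}{Z}-(\theta^\circ-\theta)\frac{\hat Z}{Z}\Big)ZW.
$$
Here $\theta^\circ$, $(\hat Z,\hat D)$ and $W$ are independent. Under the same conditioning, Proposition 4.3 and (C.1) give
$$
|\mathbb E\hat\theta-\theta|=|y|^{B+1}\,|\mathbb E\theta^\circ-\theta|\le b\,3^{-B},\qquad\mathbb E(\hat\theta-\theta)^2\le Cbm^{-p}.
\tag{C.3}
$$

*Summing the blocks.* At time $n$, at most $n$ blocks have a nonempty core, and their lengths sum to at most $3n$.

On the coordinates of a block, $\phi_{0:n}$ differs from the block model only through its two end factors. There is no difference at an end located at time 0 or $n$. Every other end is at distance at least $B$ from the states used by the core. By (F), the sum of the block targets is thus within $4n\rho^B$ of $\phi_{0:n}h_n$. Rounding the completed block estimates adds an error of at most $n2^{-B}$.

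Let $\mathcal E$ be the event that every block estimate entering $\hat h_n$ has $|Z^\circ/Z-1|\le1/4$. By (C.2), $\mathbb P(\mathcal E^c)\le n4^{-B}$. The blocks remain independent given $\mathcal E$, so their variances add. Clipping to $[-n,n]$ cannot increase the error. From (C.3),
$$
\mathbb E\big[(\hat h_n-\phi_{0:n}h_n)^2\mid\mathcal E\big]\le Cnm^{-p}+Cn^2e^{-cB}.
$$

*Overflow.* By Proposition 4.3, an exponent overflows in some block opened by time $n$ with probability at most $CnBe^{-B}$. Given $\mathcal E$, the sum of the absolute values of the rounded block estimates has mean at most $Cn$. So the running total overflows by time $n$ with conditional probability at most $Cn2^{-m}$.

Without overflow, the actual smoother agrees with the one just analysed. Its squared error never exceeds $4n^2$. We conclude that
$$
\mathbb E(\hat h_n-\phi_{0:n}h_n)^2\le Cnm^{-p}+Cn^3e^{-cB}.
$$
Since $m\asymp S$ and $B=\lfloor\sqrt m\rfloor$, the theorem follows. ∎
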